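# What daily realized variances reveal about local volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar diffusion with bounded drift, a nondegenerate local variance σ² of Hölder smoothness $s>1$, and Lévy jumps of finite variation. A fixed time span is divided into $n$ days. For each day we observe only the closing value and the thresholded realized variance of $m$ intraday returns. At a level $x$ where the local time is bounded below, the minimax rate for $\sigma^2(x)$ is

$$N^{-s/(2s+1)}\vee(n^2N)^{-s/(2s+5)},\qquad N=n\min(m,n),$$

for every sequence $m$, including $m=\infty$. The daily summaries attain the rate of the full intraday record if and only if $m=O(n^{\min(1,s-1/2)})$. For $s<3/2$ a deconvolution regime appears.

## 1 Introduction

We study how accurately $\sigma^2(\cdot)$ can be estimated in the univariate model

$$dX_t=a(X_t)dt+\sigma(X_t)dW_t+dJ_t,\qquad t\in[0,1],\tag{1.1}$$

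when the high-frequency record has been replaced by a summary. Here $W$ is a Brownian motion and $J$ is a Lévy jump process. The time span is split into $n$ periods, which we call days. For each day we keep two numbers: the closing value of $X$, and the realized variance of $m$ intraday returns after the large ones have been discarded. Databases of realized measures commonly have this form.

Kernel estimation of $\sigma^2(x)$ from $n$ prices goes back to Florens-Zmirou (1993). Without jumps, the optimal rate for smoothness $s$ is $n^{-s/(2s+1)}$; see Hoffmann (1999) and Jacod (2000). The removal of jumps by a threshold is due to Mancini (2009). Renò (2008) and Kanaya and Kristensen (2016) use realized measures as inputs to nonparametric estimators, with the different aim of learning the dynamics of a latent volatility factor.

Our starting point is a preliminary paper, called MR below, which appears to be an early version of Mancini and Renò (2011). Its estimator (3.6) is a kernel-weighted average of thresholded daily realized variances. Its Proposition 3.6 asserts consistency as $n,m\to\infty$, without a rate. (MR localize at the path with the estimated jumps subtracted. We localize at $X$, which is the argument of $\sigma$.) That estimator raises a question: **how much of the intraday information about σ survives in the daily summaries?**

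Theorem 3.1 gives the answer for bounded drift, nondegenerate volatility of smoothness $s>1$, jumps of finite variation, and a level with local time bounded below.

| Range | Minimax rate for $\sigma^2(x)$ |
|---|---|
| $m\le n^{\min(1,\,s-1/2)}$ | $(nm)^{-s/(2s+1)}$ |
| $s\ge 3/2$, $m\ge n$ | $n^{-2s/(2s+1)}$ |
| $s<3/2$, $n^{s-1/2}\le m\le n$ | $(n^3m)^{-s/(2s+5)}$ |
| $s<3/2$, $m\ge n$ | $n^{-4s/(2s+5)}$ |

In the first line the summaries are as good as all $nm$ prices. In the second, one extra number per day squares the classical rate, and further intraday data do not improve it.

Two mechanisms are at work. First, the closes do not tell us where the path spent the day. This adds noise of variance $1/n$ to the usual measurement noise of variance $1/m$. Second, a realized variance averages $\sigma^2$ over a neighbourhood of width $n^{-1/2}$. Resolving finer features is an inverse problem, which turns out to be ill-posed of order two.

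We know of no earlier minimax result for this observation scheme. The closest phenomenon is parametric: in an ergodic degenerate diffusion, the drift of the noiseless component is estimated at an accelerated rate (Gloter and Yoshida, 2020). The pair $(X,\int\sigma^2(X)dt)$ is such a system. The exponent $s/(2s+5)$ also occurs for the drift under low-frequency sampling (Gobet et al., 2004). We use standard local polynomial and two-point arguments (Tsybakov, 2009). We also control likelihoods by Gaussian integration by parts, as Gloter and Gobet (2008) do for integrated diffusions.

## 2 Assumptions and preliminary results

Let $X$ be an adapted solution of (1.1) with deterministic $X_0$, defined for $t\ge0$ and observed on $[0,1]$. Write $f=\sigma^2$.

**Assumption 2.1** *The constants $s>1$ and $A>1$ are fixed.*

- *The drift $a$ is Borel and $|a|\le A$.*
- *We have $\sigma>0$ and $1/A\le f\le A$. The derivatives of $f$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $A$. The last one is Hölder with exponent $s+1-\lceil s\rceil$ and constant $A$.*
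- *$J$ is the sum of its jumps, and its Lévy measure satisfies $\int(|z|\wedge1)\,\nu(dz)\le A$.*

We denote this class of models by $\mathcal P$ and use the following notation.

- $t_i=i/n$, $X_i=X_{t_i}$, and $E_i$ is conditional expectation given $\mathcal F_{t_i}$.
- $\Delta_{i,j}X$ is the $j$-th of the $m$ increments of length $\delta=1/(nm)$ in $]t_{i-1},t_i]$.
- $L(y)$ is the occupation density of $X$ on $[0,1]$. Thus $f(y)L(y)$ is the semimartingale local time.
- $\varphi_q$ is the centred normal density with variance $q$.
- $C$ denotes constants that do not depend on $n$, $m$ or the model. Estimates are for large $n$.

The data are $X_0,\dots,X_n$ and

$$Z_i=n\sum_{j=1}^m(\Delta_{i,j}X)^2I_{\{(\Delta_{i,j}X)^2\le r(\delta)\}},\qquad r(\delta)=\delta\log^2(1/\delta).$$

For $m=\infty$ we set $Z_i=n\int_{t_{i-1}}^{t_i}f(X_t)dt$.

**Definition 2.2** *Let $\mu=m\wedge n$ and $N=n\mu$. The bandwidth, and its size relative to a daily move, are*

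$$h=N^{-1/(2s+1)}\vee(n^2N)^{-1/(2s+5)},\qquad \eta=h\sqrt n,\qquad\bar\eta=\eta\wedge1.$$

It follows that

$$Nh^{2s+1}\bar\eta^4=1,\qquad n^{-4/7}\le h\le n^{-1/(2s+1)},\qquad \eta\ge1\iff\mu\le n^{s-1/2}.\tag{2.1}$$

Put $\tilde X_{i,t}=X_i+\sigma(X_i)(W_{t_i+t}-W_{t_i})$. Since $E(|J_t|\wedge1)\le At$ and $\sigma$ is bounded and Lipschitz, for $t\le2/n$ we have

$$E_i\big[(X_{t_i+t}-X_i)^2\wedge1\big]\le C/n,\qquad E_i\big[|X_{t_i+t}-\tilde X_{i,t}|\wedge1\big]\le C/n.\tag{2.2}$$

For $\tau\in[1/A,A]$ define

$$u_\tau=\int_0^1\varphi_{\tau t/n}*f\,dt.$$

Taylor's formula and the Lipschitz property of $f$ give

$$|u_\tau-f|\le Cn^{-(s\wedge2)/2},\qquad|u_\tau-u_{\tau'}|\le C|\tau-\tau'|/\sqrt n.\tag{2.3}$$

**Lemma 2.3** *We have*

$$E_{i-1}(Z_i-f(X_{i-1}))^2\le C/\mu,\qquad |E_{i-1}Z_i-u_{f(X_{i-1})}(X_{i-1})|\le CN^{-1/2}\log N.$$

*Proof.* For $m=\infty$ both bounds follow from (2.2). For finite $m$, write $\Delta_{i,j}X=Y_j+D_j$, where $Y_j$ is the increment of $\int\sigma\,dW$. Put $\vartheta=\sqrt{r(\delta)}$, and let $e_j$ be the thresholded square minus $Y_j^2$. Then

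$$|e_j|\le C\vartheta(|D_j|\wedge\vartheta)+5Y_j^2I_{\{|Y_j|>\vartheta/2\}}.$$

Given the past, $E(|D_j|\wedge1)\le C\delta$, and $Y_j$ is sub-Gaussian with parameter $A\delta$. So conditionally $E|e_j|\le C\vartheta\delta$ and $Ee_j^2\le C\vartheta^3\delta$.

Hence $n\sum e_j$ has mean $O(\vartheta)=O(N^{-1/2}\log N)$ and second moment $O(n\vartheta^3+\vartheta^2)=O(1/\mu)$. Finally, $n\sum Y_j^2-n\int_{t_{i-1}}^{t_i}f(X_t)dt$ is centred with variance $O(1/m)$. •

We next need to know that there are enough closes in a window of width $h$, even when $h\ll n^{-1/2}$. Let $p=\lceil s\rceil+1$ and

$$U_i(y)=\Big(\big(\tfrac{X_{i-1}-y}{h}\big)^l\Big)_{0\le l\le p}I_{\{|X_{i-1}-y|\le h\}},\qquad M(y)=\frac1{nh}\sum_{i=1}^nU_i(y)U_i(y)^\top.$$

**Lemma 2.4** *For every $y$, $E\,\#\{i\le n:|X_i-y|\le h\}\le Cnh$. Moreover, there is $\kappa=\kappa(p)>0$ such that for all $v>0$ and all $x,y$,*

$$P\big(\lambda_{\min}(M(y))<\kappa v,\ L(x)\ge v\big)\le\frac Cv\Big(\sqrt h\,\bar\eta^{-2}+\sqrt{|y-x|}\Big).$$

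*Proof. Step 1.* The Itô–Tanaka formula for the bounded function $1-e^{-|\cdot-y|}$ gives $EL(y)\le C$. The same holds on $[0,2]$.

Now apply the formula to $g=(\cdot-y)^+-(\cdot-y-d)^+$ with $0<d\le1$. The stochastic integral has $L^2$ norm $O(\sqrt d)$. The boundary and drift terms are $O(d)$ in $L^1$. So is the jump term, because $0\le g\le d$ and $\int|g(w+z)-g(w)|dw=d|z|$. Therefore

$$E|L(y)-L(x)|\le C\sqrt{|y-x|}.\tag{2.4}$$

*Step 2.* Let $n^{-4/7}\le\rho\le1$. Let $0\le g\le1$ be supported in $[y-2\rho,y+2\rho]$, with Lipschitz constant $C/\rho$. By (2.2) and a Gaussian tail bound, for $t\le 2/n$,

$$E_i|g(X_{t_i+t})-g(\tilde X_{i,t})|\le e_i:=\frac C{n\rho}I_{\{|X_i-y|\le3\sqrt\rho\}}+\frac C{n\sqrt\rho}.$$

Put $G_i(t)=E_ig(\tilde X_{i,t})$. Since $\sqrt t\,G_i(t)$ is nondecreasing in $t$,

$$\frac n2\int_0^{1/n}G_i(t)dt\le G_i(1/n)\le\sqrt2\,n\int_{1/n}^{2/n}G_i(t)dt.\tag{2.5}$$

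The right inequality and Step 1 give $E\sum g(X_i)\le C(n\rho+\sum Ee_i)$. The crude bound $\sum e_i\le C/\rho$ makes this $O(n\rho)$ whenever $\rho\ge n^{-1/2}$. Applying that case to windows of width $\sqrt h$ shows that $\sum Ee_i\le C/\sqrt h\le Cnh$ when $\rho=h$. This proves the first assertion.

*Step 3.* Take $\rho=h$. By the left inequality in (2.5), the bounded variables

$$\xi_i=n\int_{t_i}^{t_{i+1}}g(X_t)dt-2g(X_{i+1})$$

satisfy $E_i\xi_i\le3e_i$. Also $\sum E\xi_i^2\le Cnh$. Using (2.4), we obtain

$$\frac1{nh}\sum_{i=0}^{n-1}g(X_i)\ge\frac{L(x)}{2h}\int g-\mathcal E,$$

where

$$E|\mathcal E|\le C\Big(\frac1{nh^{3/2}}+\frac1{\sqrt{nh}}+\sqrt{h+|y-x|}\Big)\le C\Big(\sqrt h\,\bar\eta^{-2}+\sqrt{|y-x|}\Big).$$

Fix $p+1$ disjoint closed subintervals of $[-1,1]$ and rescale them to $[y-h,y+h]$. By the Vandermonde determinant and compactness, $nh\,\lambda_{\min}(M(y))$ is at least a constant times the smallest number of closes in one of them. Apply the last bound to a function $g$ supported in each subinterval, and use Markov's inequality. •

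## 3 Nonparametric estimation of the diffusion coefficient from daily summaries

**Theorem 3.1** *Let Assumption 2.1 hold. Fix $x$ and any sequence $m=m_n\in\{1,2,\dots,\infty\}$.*

*a) For each $v>0$ there are estimators $\hat f$, based on the closes and the $Z_i$, such that*

$$\lim_{D\to\infty}\limsup_n\ \sup_{\mathcal P}P\big(|\hat f-f(x)|>Dh^s,\ L(x)\ge v\big)=0.$$

*b) There are $c,v>0$ such that*

$$\liminf_n\ \inf_{\hat f}\ \sup_{\mathcal P}P\big(|\hat f-f(x)|\ge ch^s,\ L(x)\ge v\big)\ge\tfrac14,$$

*where the infimum is over all estimators based on these data. This holds even if $J=0$ and $X_0=x$ are known.*

When $m=1$ the $Z_i$ are functions of the closes. The theorem therefore also shows that the rate from all $nm$ prices is $(nm)^{-s/(2s+1)}$. Comparing the two rates gives the following.

**Corollary 3.2** *Under Assumption 2.1 and for finite $m$, the daily summaries attain the minimax rate of the full record if and only if $m=O(n^{\min(1,s-1/2)})$.*

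We first prove a). Constants may now depend on $v$. Call $y$ *regular* if $\lambda_{\min}(M(y))\ge\kappa v$. For regular $y$ define the local polynomial fit

$$\hat\theta(y)=M(y)^{-1}\frac1{nh}\sum_iU_i(y)Z_i,$$

with components $\hat\theta_0,\dots,\hat\theta_p$. If $x$ is not regular, set $\hat f=1$.

Since $\sqrt h\,\bar\eta^{-2}\le\sqrt h\vee n^{-1/7}\to0$, Lemma 2.4 reduces a) to

$$E\big[|\hat f-f(x)|;\Omega_0\big]\le Ch^s,\qquad\Omega_0=\{x\text{ regular},\ L(x)\ge v\}.\tag{3.1}$$

Suppose that $E_{i-1}Z_i$ is within $\beta$ of $\sum_{l\le p}\theta_l((X_{i-1}-y)/h)^l$ whenever $|X_{i-1}-y|\le h$, with $\theta$ and $\beta$ deterministic. The sum $\sum U_i(y)(Z_i-E_{i-1}Z_i)$ is a martingale, with variance $O(nh/\mu)$ by Lemmas 2.3 and 2.4. Therefore

$$E\big[|\hat\theta(y)-\theta|;\ y\text{ regular}\big]\le C\big(\beta+(Nh)^{-1/2}\big)=C(\beta+\bar\eta^2h^s).\tag{3.2}$$

We shall also use $1/n\le N^{-1/2}$ and $N^{-1/2}\log N\le C(Nh)^{-1/2}$.

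### 3.1 The case of a wide bandwidth

For $\eta\ge1$ take $\hat f=\hat\theta_0(x)$. Use (3.2) with the Taylor polynomial of $f$ at $x$. Lemma 2.3 and (2.3) allow

$$\beta=C\big(h^s+n^{-(s\wedge2)/2}+N^{-1/2}\log N\big)\le Ch^s.$$

This proves (3.1). •

### 3.2 The case of a narrow bandwidth

Now $\eta<1$, so $s<3/2$ and $p=3$. Put $\tau=f(x)$ and $u=u_\tau$. The local fit estimates $u$, and we must recover $f$ from it.

Let $\Gamma$ be the Schwartz function with Fourier transform $(\xi^2/2)/(e^{\xi^2/2}-1)$. The heat equation gives

$$\frac\tau{2n}u''=\varphi_{\tau/n}*f-f.\tag{3.3}$$

With $q=\tau\xi^2/(2n)$, the map $f\mapsto u$ has multiplier $(1-e^{-q})/q$. Multiplying this by $q/(e^q-1)$ gives $e^{-q}$, the multiplier of $\varphi_{\tau/n}$. Hence

$$f(x)=\Phi(\tau),\qquad\Phi(\tau'):=-\frac{\tau'}{2n}u''(x)+\int\Gamma(w)\,u\big(x+w\sqrt{\tau'/n}\big)dw.\tag{3.4}$$

Set $\hat u(y)=\hat\theta_0(y)$ for regular $y$, and $\hat u(y)=\hat\theta_0(x)$ otherwise. Let $\hat\tau$ be the projection of $\hat u(x)$ on $[1/A,A]$. The estimator is

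$$\boxed{\ \hat f=-\frac{\hat\tau}{\eta^2}\,\hat\theta_2(x)+\int\Gamma(w)\,\hat u\big(x+w\sqrt{\hat\tau/n}\big)dw.\ }\tag{3.5}$$

*Proof of (3.1). Step 1.* By (3.3), $u'''$ is $(s-1)$-Hölder with constant $Cn$. On a window of width $2h$, the cubic Taylor polynomial of $u$ therefore has error $O(nh^{s+2})=O(\eta^2h^s)$.

Let $y=x+w/\sqrt n$. In the window around $y$, replacing $u_{f(X_{i-1})}$ by $u$ costs $O((1+|w|)/n)$, by (2.3). So (3.2) gives

$$E\big[|\hat u(y)-u(y)|+|\hat\theta_2(y)-h^2u''(y)/2|;\ y\text{ regular}\big]\le C(1+|w|)\,\eta^2h^s.\tag{3.6}$$

*Step 2.* If $y$ is not regular, then $|\hat u(y)-u(y)|\le|\hat u(x)-u(x)|+C|w|/\sqrt n$. By Lemma 2.4, this happens on $\Omega_0$ with probability at most $C(1+|w|)n^{-1/4}\eta^{-3/2}$. Since $N\le n^2$, (2.1) gives $h^s\ge n^{-3/4}\eta^{-5/2}$. Thus for every $w$,

$$E\big[|\hat u(y)-u(y)|;\Omega_0\big]\le C(1+w^2)h^s.$$

Uniformly in $\tau'\in[1/A,A]$, we have $|\Gamma(w/\sqrt{\tau'})|\le C(1+|w|)^{-4}$. Together with (3.6) at $y=x$, this yields $E[|\hat f-\Phi(\hat\tau)|;\Omega_0]\le Ch^s$.

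*Step 3.* The function $u$ is Lipschitz, and $|u''|\le C\sqrt n$ by (3.3). So $\Phi$ has Lipschitz constant $C/\sqrt n$. Also $|\hat\tau-\tau|\le|\hat u(x)-u(x)|+C/\sqrt n$. Hence

$$E\big[|\Phi(\hat\tau)-\Phi(\tau)|;\Omega_0\big]\le C(h^s+1/n)\le Ch^s.\qquad •$$

**Remark.** The correction in (3.5) matters. If $f(y)$ equals $1$ plus a small multiple of $|y-x|^s$ near $x$, then $u(x)-f(x)\asymp n^{-s/2}$. By (3.6), the uncorrected fit $\hat u(x)$ has an error of that order, which is much larger than $h^s$ when $\eta\to0$.

### 3.3 The lower bound

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For random variables, $H^2$ refers to their laws. We use the following inequality (Jacod and Shiryaev, 2003, Section V.4). If $P_i$ and $Q_i$ are the conditional laws of the $i$-th observation given the preceding ones, then

$$\|P-Q\|_{TV}^2\le C\,E_P\sum_iH^2(P_i,Q_i),\tag{3.7}$$

with a universal constant $C$.

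*Proof of Theorem 3.1 b). Step 1: two models.* Take $x=0$. Let $\Psi$ be smooth, even and supported in $[-1,1]$, and suppose that $\psi=\Psi''$ satisfies $\psi(0)=1$. Put $\varepsilon=ch^s$ and

$$\Lambda_0(w)=w+b(1-\cos w),\qquad\Lambda_\pm(w)=\Lambda_0(w)\pm\varepsilon h\,\Psi'(w/h).$$

Denote the inverses by $\Theta_0$ and $\Theta_\pm$. Under $P_\pm$ let $X=\Lambda_\pm(W)$. This solves (1.1) with

$$X_0=0,\qquad J=0,\qquad\sigma=\Lambda_\pm'\circ\Theta_\pm,\qquad a=\tfrac12\Lambda_\pm''\circ\Theta_\pm.$$

The Hölder norm of order $s$ of $\Lambda'_\pm-1$ is $O(b+c)$. So both models belong to $\mathcal P$ for a small fixed $b>0$ and all small $c\le1$. Constants below do not depend on $c$.

We have $f_+(0)-f_-(0)=4\varepsilon$. Also $L(0)$ is the Brownian local time at zero divided by $1\pm\varepsilon$, so $P_\pm(L(0)<v)\le1/8$ for small $v$. By the two-point argument, it suffices to prove that the laws of the data satisfy

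$$\limsup_n\|P_+-P_-\|_{TV}\le Cc.\tag{3.8}$$

*Step 2: prices.* We have $|\Theta_\pm-\Theta_0|\le C\varepsilon h$ and $|\Theta_\pm'-\Theta_0'|\le C\varepsilon$. The transition densities over a time $t$ are

$$p_\bullet(z,z')=\varphi_t(\Theta_\bullet z'-\Theta_\bullet z)\,\Theta_\bullet'(z'),\qquad\bullet\in\{0,+,-\}.$$

It follows that

$$|\log(p_\pm/p_0)|\le C\varepsilon\big(1+|z'-z|^2/t\big),\qquad H^2(p_+,p_-)\le C\varepsilon^2.\tag{3.9}$$

If $|\Theta_0z|>h+\sqrt t\log(1/t)$, the two paths started at $z$ coincide during the whole step, except with probability $O(t^2)$. Moreover, under $P_+$ the variable $\Theta_0(X_t)$ has density at most $C/\sqrt t$.

Suppose $m\le n^{\min(1,s-1/2)}$, so that $h=\delta^{1/(2s+1)}$. Apply (3.7) to all $nm$ prices. Its right side is at most $C\varepsilon^2h/\delta+o(1)=Cc^2+o(1)$, which proves (3.8).

*Step 3: reduction in the remaining cases.* Now $m>n^{\min(1,s-1/2)}\ge\sqrt n$. Either $\eta<1$, or $\eta\ge1$ and $\mu=n$. Put

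$$\ell=\log n,\qquad\gamma=\varepsilon\sqrt\mu,\qquad D_n=\sqrt n(\eta+\ell).$$

By (2.1),

$$\sqrt n\,\gamma^2\eta\,\bar\eta^4=c^2.\tag{3.10}$$

Moreover $\gamma\eta\le1$, and for some $\kappa_0>0$,

$$\gamma/\bar\eta+D_n\mu^{-1}\bar\eta^{-2}+D_n\gamma^6\bar\eta^3=O(n^{-\kappa_0}).\tag{3.11}$$

For $\eta\ge1$ these bounds follow from $\gamma=c(nh)^{-1/2}$ and $D_n\le2nh\ell$. For $\eta<1$ they follow from

$$\gamma/\eta\le ch^{s-1},\qquad\sqrt n/\mu=n^{1-s}\eta^{2s+5},\qquad\sqrt n\,\gamma^6\eta^3=c^6n^{-1}\eta^{-12}\le n^{-1/7}.$$

With probability tending to one no intraday return exceeds the threshold, so we may drop it from $Z_i$. Apply (3.7) to the pairs $(X_i,Z_i)$. For a given day put $y_0=\sqrt n\,\Theta_0(X_{i-1})$ and $y_1=\sqrt n\,\Theta_0(X_i)$. Step 2 has three consequences.

- Days with $|y_0|>\eta+\ell$ contribute $o(1)$ in total. The expected number of other days is $O(D_n)$.
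- On those days the closes contribute $O(D_n\varepsilon^2)=O(D_n/\mu)=o(1)$.
- Given $y_0$, the event $|y_1-y_0|>\ell$ has probability $O(n^{-2})$. Off this event, $y_1$ has density at most $C\varphi_1(y_1-y_0)$.

It remains to compare the conditional laws of $Z_i$ given both closes, for $|y_0|\le\eta+\ell$ and $|y_1-y_0|\le\ell$.

*Step 4: expansion of the realized variance.* The notation $O^*$ hides powers of $\log n$. Note that $m^{-1/2}\log^C(nm)=O^*(\mu^{-1/2})$.

Rescale the day to $[0,1]$. Under $P_\pm$, $\sqrt nW$ is then a Brownian bridge between points $y_0^\pm$ and $y_1^\pm$, with $|y_j^\pm-y_j|\le C\varepsilon\eta\le C\mu^{-1/2}$. The functions $G_\bullet(w)=\Lambda_\bullet'(w/\sqrt n)^2$ have Lipschitz constant $C/\sqrt n$, and

$$G_\pm(w)=G_0(w)\pm2\varepsilon\psi(w/\eta)+O(1/\mu).\tag{3.12}$$

We now isolate the two sources of noise. Let $B^0$ be a standard bridge. Let $k$ be the piecewise linear interpolation of $t(1-t)$ on the grid $j/m$, normalized so that $\int k'^2=1$. The normalizing factor is $\sqrt{3/(1-m^{-2})}$. Write $\Delta_j$ for increments on this grid, and put

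$$\zeta_2=\int k'dB^0=\sqrt{\frac{12}{1-m^{-2}}}\ \frac1m\sum_jB^0_{j/m},\qquad B^\perp=B^0-\zeta_2k,\qquad R^2=m\sum_j(\Delta_jB^\perp)^2.$$

The variable $\zeta_2$ is standard normal and independent of $B^\perp$. The vector $(\sqrt m\,\Delta_jB^\perp)_j$ is standard Gaussian in a subspace of dimension $m-2$. If $R^*$ is an independent copy of $R$, then

$$B^\pm_t=y_0^\pm+(y_1^\pm-y_0^\pm)t+\zeta_2k_t+(R^*/R)B^\perp_t$$

has on the grid the law of the required bridge. The realized variance is

$$Z^\pm=\sum_j(\Delta_jB^\pm)^2\Big(\int_0^1\sqrt{G_\pm}\big(B^\pm_{(j-1)/m}+t\Delta_jB^\pm\big)dt\Big)^2.\tag{3.13}$$

We replace $R^*$ by $\sqrt{m-2}+\zeta_1/\sqrt2$, with $\zeta_1$ an independent standard normal variable. This costs $O^*(1/\mu)$ in $H^2$. Indeed, up to an additive constant, the log density of $R^*$ at $\sqrt{m-2}+z$ is $-z^2+O((|z|+|z|^3)/\sqrt m)$ for $|z|\le\log m$, and the tails are negligible.

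For $m=\infty$ take $k_t=\sqrt3\,t(1-t)$, $R^*/R=1$ and $Z^\pm=\int_0^1G_\pm(B^\pm_t)dt$, and omit all statements about grid sums.

Let $\mathcal G$ be the event that, for all $t,t'$ and all intervals $I$ of indices,

$$|B^\perp_t-B^\perp_{t'}|\le\sqrt{|t-t'|}\,\log^2\frac n{|t-t'|},\qquad\Big|\sum_{j\in I}\big((\Delta_jB^\perp)^2-\tfrac1m\big)\Big|\le\frac{\sqrt{|I|}\,\log^3m}m.$$

The Gaussian modulus of continuity and Bernstein's inequality give $P(\mathcal G^c)=O(n^{-2})$. The passage from Brownian motion to $B^\perp$ changes each grid increment by $O(m^{-1}\log m)$, outside an event of that probability.

The rest of this step is deterministic, on $\mathcal G$ and for $|\zeta_1|,|\zeta_2|\le2\ell$. Put $B_t=y_0+(y_1-y_0)t+B^0_t$. Then

$$\sup_t|B^\pm_t-B_t|+\sum_j\big|(\Delta_jB^\pm)^2-(\Delta_jB^\perp)^2\big|+\sum_j|\Delta_jB^\pm|^3=O^*(\mu^{-1/2}).$$

By orthogonality,

$$\sum_j(\Delta_jB^\pm)^2=\frac{(y_1^\pm-y_0^\pm)^2+\zeta_2^2+R^{*2}}m=1+\sqrt{2/m}\,\zeta_1+O^*(1/\mu).$$

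Let $F_j=G_\pm(B^\pm_{(j-1)/m})-G_\pm(y_0^\pm)$, so that $F_1=0$ and $F_j=O^*(n^{-1/2})$. We claim that

$$\sum_jF_j\big((\Delta_jB^\perp)^2-1/m\big)=O^*(1/\mu).\tag{3.14}$$

To see this, let $F^{(l)}$ be $F$ frozen at the first index of each dyadic block of length $2^l$, for $0\le l\le\lceil\log_2m\rceil$. Then $F^{(0)}=F$ and the last $F^{(l)}$ vanishes. Up to logarithms, $F^{(l)}-F^{(l+1)}$ has size $\sqrt{2^l/(nm)}$. It is constant on each of $O(m2^{-l})$ blocks, and on each block the centred squares sum to at most $2^{l/2}m^{-1}\log^3m$. Each level thus contributes $(nm)^{-1/2}$ up to logarithms, which proves (3.14).

Inserting these estimates in (3.13) gives

$$Z^\pm=\int_0^1G_\pm(B_t)dt+G_0(y_0)\sqrt{2/m}\,\zeta_1+O^*(1/\mu).$$

Now use (3.12), the bound $G_0''=O(1/n)$, and $\int B^0=\zeta_2/\sqrt{12}+O^*(\mu^{-1/2})$. We obtain

$$Z^\pm=z_0+\alpha_1\zeta_1+\alpha_2\zeta_2\pm2\varepsilon\int_0^1\psi(B_t/\eta)dt+O^*(1/\mu),\tag{3.15}$$

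where

$$z_0=G_0(y_0)+\tfrac12G_0'(y_0)(y_1-y_0),\qquad\alpha_1=G_0(y_0)\sqrt{2/m},\qquad\alpha_2=G_0'(y_0)/\sqrt{12}.$$

Because $b>0$ and $y_0/\sqrt n\to0$, we have $\alpha_2\asymp n^{-1/2}$. Hence $\alpha:=(\alpha_1^2+\alpha_2^2)^{1/2}\asymp\mu^{-1/2}$.

*Step 5: removing the remainder.* Let $\zeta=(\alpha_1\zeta_1+\alpha_2\zeta_2)/\alpha$, and let $\zeta^\perp$ be the orthogonal standard combination. Regard all variables as functions of $\zeta$ and of the independent element $\omega=(\zeta^\perp,B^\perp)$. Then (3.15) reads

$$\frac{Z^\pm-z_0}\alpha=\zeta\pm S+e^\pm,\qquad S=\frac{2\varepsilon}\alpha\int_0^1\psi(B_t/\eta)dt.$$

Here $e^\pm=O^*(\mu^{-1/2})$ on $\mathcal G\cap\{|\zeta^\perp|\le\ell\}$, uniformly for $|\zeta|\le\ell$. Writing $\psi_\eta=\psi(\cdot/\eta)$, the $\zeta$-derivatives of $S$ satisfy everywhere

$$S^{(j)}=\frac{2\varepsilon}\alpha\Big(\frac{\alpha_2}\alpha\Big)^j\int_0^1k_t^j\,\psi_\eta^{(j)}(B_t)dt,\qquad|S^{(j)}|\le C_j\gamma\bar\eta^{-j}.\tag{3.16}$$

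The path $B^\pm$ is affine in $\zeta$. On $\mathcal G$ its $\zeta$-derivative is bounded and has a bounded sum of squared increments. The $K$-th derivative of $\sqrt{G_\pm}$ is $O(\bar\eta^{-K})$. So (3.13) and (3.16) give $|\partial_\zeta^Ke^\pm|\le C_K\sqrt\mu\,\bar\eta^{-K}$ for $K\ge2$, on the same set as above.

We use the interpolation inequality $\|e'\|_\infty\le C_K(\lambda^{-1}\|e\|_\infty+\lambda^{K-1}\|e^{(K)}\|_\infty)$ with $\lambda=\bar\eta\mu^{-1/K}\le1$. It gives

$$\partial_\zeta e^\pm=O^*(\mu^{-1/2+1/K}\bar\eta^{-1}).$$

Apply Lemma 5.1 conditionally on $\omega$, noting that $|S''|\le C/\bar\eta$. By convexity of $H^2$,

$$H^2(\zeta\pm S+e^\pm,\ \zeta\pm S)=O^*(\mu^{-1+2/K}\bar\eta^{-2}).$$

Choose $K$ large. By (3.11), these errors, and that of replacing $R^*$, sum to $o(1)$ over the $O(D_n)$ relevant days.

*Step 6: the main term.* By (3.11) and (3.16), Lemma 5.2 applies. Up to a constant and a term $O(n^{-2})$, it bounds $H^2(\zeta+S,\zeta-S)$ by

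$$\underbrace{\sum_{j=0,1}E\big[E(S^{(j)}|\zeta)^2\big]}_{T_1}+\underbrace{\bar\eta^{-6}E\big[(1+\zeta^6)S_*^6\big]}_{T_2},\qquad S_*=\max_{0\le j\le3}\bar\eta^j|S^{(j)}|.$$

By Step 3 we may average over $y_1\sim N(y_0,1)$. Then $B$ is a Brownian motion started at $y_0$, while $\alpha$ and $\alpha_2$ depend only on $y_0$.

Consider $T_2$. For $\eta<1$, Itô's formula gives

$$\int_0^1k_t^j\,\psi^{(j)}(B_t/\eta)dt=O(\eta^2)-2\eta\int_0^1k_t^j\,\Psi^{(j+1)}(B_t/\eta)dB_t.$$

The time spent by $B$ in $[-\eta,\eta]$ is $O(\eta)$ in every $L^q$ with $q<\infty$, uniformly in $y_0$. The Burkholder inequality then gives $\|S_*\|_{12}\le C\gamma\bar\eta^{3/2}$. For $\eta\ge1$ this bound is immediate. So $T_2$ has mean $O(\gamma^6\bar\eta^3)$, and its total contribution is $o(1)$ by (3.11).

Consider $T_1$. Since $S^{(j)}$ depends only on $(\zeta_2,B^\perp)$, Jensen's inequality lets us replace conditioning on $\zeta$ by conditioning on $\zeta_2$. Given the endpoints and $\zeta_2$, the variable $B_t$ is normal with mean $y_0+(y_1-y_0)t+\zeta_2k_t$ and variance

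$$q_t=t(1-t)-k_t^2\ge t(1-t)/5.$$

In particular $0\le k_t\le Cq_t$. Since $\psi=\Psi''$, Plancherel's theorem gives

$$\|\varphi_q*\psi_\eta^{(j)}\|_2\le C\eta^{1/2-j}\min\big(1,(\eta^2/q)^{5/4+j/2}\big).$$

Fix $y_1-y_0$ and $\zeta_2$. By Minkowski's inequality, the $L^2(dy_0)$ norm of $E(S^{(j)}|\zeta_2)$ over $|y_0|\le\eta+\ell$ is at most

$$C\gamma\,\eta^{1/2-j}\int_0^1q_t^j\min\big(1,(\eta^2/q_t)^{5/4+j/2}\big)dt\le C\gamma\sqrt\eta\,\bar\eta^2,\qquad j=0,1.$$

On day $i\ge2$ the density of $y_0$ is at most $C/\sqrt{i-1}$. These days therefore contribute at most $C\sqrt n\,\gamma^2\eta\bar\eta^4=Cc^2$, by (3.10). The first day contributes $O(\gamma^2\bar\eta^{-2})=o(1)$, by (3.16).

The right side of (3.7) is thus at most $Cc^2+o(1)$. This proves (3.8) and the theorem. •

## 4 Conclusions

Under Assumption 2.1 we have found the exact pointwise rate at which closes and thresholded realized variances determine the local volatility. The summaries lose nothing in rate up to $m\asymp n^{\min(1,s-1/2)}$, and the rate stops improving at $m\asymp n$. Between these two values, which differ only when $s<3/2$, the estimator (3.5) keeps improving by undoing the averaging within the day.

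Our estimators use $s$, $A$ and $v$. We have not treated adaptation, sharp constants, microstructure noise or $s\le1$. Jumps of infinite variation are also excluded. They are known to slow down the estimation of integrated variance itself (Jacod and Reiß, 2014).

## 5 Appendix

Here $\zeta$ is standard normal and $\ell\ge4$.

**Lemma 5.1** *Let $F_0,F_1$ be Borel functions that are $C^1$ on $[-\ell,\ell]$. On that interval, suppose that*

$$\tfrac12\le F_j'\le2,\qquad|F_1-F_0|\le e_0\le1/\ell,\qquad|F_1'-F_0'|\le e_1,$$

*and that $F_0'$ has Lipschitz constant $\lambda$. Then*

$$H^2(F_0(\zeta),F_1(\zeta))\le C\big((\ell+\lambda)^2e_0^2+e_1^2+\exp(-\ell^2/8)\big).$$

*Proof.* Discard the event $|\zeta|>\ell$, at a cost bounded by twice its probability. If $z=F_0(z_0)=F_1(z_1)$ with $|z_0|,|z_1|\le\ell$, then $|z_0-z_1|\le2e_0$. The two densities at $z$ are $\varphi_1(z_j)/F_j'(z_j)$, and their log ratio is $O((\ell+\lambda)e_0+e_1)$. Now use $(\sqrt p-\sqrt q)^2\le(p+q)\log^2(p/q)$. Points lying in only one of the two ranges come from $|\zeta|\ge\ell/2$. •

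**Lemma 5.2** *Let $\omega$ be independent of $\zeta$, and let $0<\bar\eta\le1$. Let $S=S(\zeta,\omega)$ be $C^4$ in $\zeta$, with $|S|\le1/\ell$ and $|S^{(j)}|\le\bar\eta^{1-j}/2$ for $1\le j\le4$. Put $S_*=\max_{0\le j\le3}\bar\eta^j|S^{(j)}|$. Then*

$$H^2(\zeta+S,\zeta-S)\le C\Big(\sum_{j=0,1}E\big[E(S^{(j)}|\zeta)^2\big]+\bar\eta^{-6}E\big[(1+\zeta^6)S_*^6\big]+\exp(-\ell^2/8)\Big).$$

*Proof.* For $|\theta|\le1$ let $p_\theta$ be the density of $\zeta+\theta S$. Changing variables conditionally on $\omega$ shows that $p_\theta\asymp\varphi_1$ on $[-\ell,\ell]$, uniformly in $\theta$.

For a smooth compactly supported $g$, put $\mathcal A(\theta)=Eg(\zeta+\theta S)$. The second-order terms cancel in Taylor's formula, leaving

$$\mathcal A(1)-\mathcal A(-1)=2\mathcal A'(0)+\frac12\int_{-1}^1(1-|\theta|)^2\mathcal A'''(\theta)d\theta.$$

Let $\bar S=E(S|\zeta)$ and $V=\zeta\bar S-\bar S'$. Gaussian integration by parts gives

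$$\mathcal A'(0)=E[g(\zeta)V],\qquad EV^2=E\bar S^2+E\bar S'^2,\qquad\bar S'=E(S'|\zeta).$$

Three integrations by parts give $\mathcal A'''(\theta)=E[g(\zeta+\theta S)V_\theta]$, where

$$V_\theta=\mathcal D_\theta^3(S^3),\qquad\mathcal D_\theta Q=\frac{\zeta Q}{1+\theta S'}-\Big(\frac Q{1+\theta S'}\Big)'.$$

For $j\le3$, the $j$-th derivative of $(1+\theta S')^{-1}$ is $O(\bar\eta^{-j})$. Hence $|V_\theta|\le C(1+|\zeta|^3)\bar\eta^{-3}S_*^3$.

Since $g$ is arbitrary, for almost every $z$,

$$p_1(z)-p_{-1}(z)=2\varphi_1(z)V(z)+\frac12\int_{-1}^1(1-|\theta|)^2p_\theta(z)\,E(V_\theta\,|\,\zeta+\theta S=z)\,d\theta.$$

On $[-\ell,\ell]$, bound the Hellinger integrand by $(p_1-p_{-1})^2/p_1$ and apply Jensen's inequality. Outside that interval, bound it by $p_1+p_{-1}$. •
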